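# When Are Partial Ranking Queries Tractable? A Dichotomy for Finite-Order Ranking Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Kapoor and Guestrin showed that riffle independent models can be conditioned efficiently on partial rankings, and used this to explain the tractability of the Mallows model. We prove a converse for all models $h(\sigma)\propto q^{d(\sigma)}$ in which $d$ is a fixed integer combination of permutation pattern counts. Either the model is a riffle chain whose insertions interact only through a bounded number of counters, and partial ranking probabilities take polynomial time, or computing these probabilities exactly, with $q$ part of the input, is #P-hard. A linear test on $d$ decides which case holds. For stagewise models in this class, which include all models built from pairs and triples of items, the counters are unnecessary: such a model is riffle independent or it is #P-hard.

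## 1 Introduction

Ranked data from elections, surveys and rating systems are rarely complete. A respondent names a few favorites or sorts the items into grades, and so reports a *partial ranking*. The likelihood of such a report is a sum over all the full rankings consistent with it, and there may be factorially many.

Huang, Kapoor and Guestrin [13, 14] proposed choosing models so that these sums are easy, and argued that *riffled independence* [12] is the right assumption for the purpose. They proved that partial rankings are exactly the subset observations which factor along every riffle hierarchy. Their theorem fixes the models and classifies the observations. It leaves open the question that a modeler faces: *if partial ranking queries must be efficient, is riffle structure necessary?*

In this paper we answer the question for *finite-order models*. These are the models $h(\sigma)\propto q^{d(\sigma)}$ in which the statistic $d$ compares $\sigma$ with a reference ranking by summing over item subsets of bounded size. Such statistics are the unnormalized rank U-statistics [10] and their linear combinations. The class contains the Kendall and Spearman models of Mallows [19], the model given by the setwise Kemeny distance [9], and the models that weight a permutation by its number of copies of a pattern [2].

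Throughout, $d$ is fixed and integer valued, $q$ is part of the input, and inference is exact. Our contributions are the following.

- We define two linear spaces of *chain statistics*. Their models insert items one at a time, in the reference order or its reverse, while keeping boundedly many counters. Partial ranking queries for them take polynomial time (Theorem 6).
- We show that partial ranking queries are #P-hard for *every other* finite-order statistic, even when the query has only one tied block (Theorem 7).
- We show that a stagewise finite-order model is either riffle independent, in the original sense, or #P-hard (Corollary 16).
- We classify familiar families. Among finite-order statistics that treat the top and bottom of a ranking symmetrically, only polynomials in Kendall's distance and the number of items escape hardness. Every single pattern of length at least three is hard (Corollaries 17 and 18).

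## 2 Finite-order models for rankings

Items are distinct real numbers, usually $[n]=\{1,\dots,n\}$, and the reference ranking lists them in increasing order. We write a ranking $\sigma$ as a word, best item first. The rank of item $a$ is $\sigma(a)$, and the set of rankings of $[n]$ is $S_n$. The *relative ranking* $\phi_A(\sigma)$ is the subword on the items of $A$. The *pattern* of a word of length $k$ is the element of $S_k$ obtained by relabeling its items in an order-preserving way.

A *partial ranking* $\mathcal O=\Omega_1|\cdots|\Omega_r$ is given by an ordered partition of the items into blocks. It consists of the rankings that place $\Omega_i$ before $\Omega_j$ whenever $i<j$.

**Definition 1** (Finite-order statistic). A *finite-order statistic* is a function
$$d(\sigma)=\sum_A w(\phi_A(\sigma)),$$
where $A$ ranges over subsets of the items of $\sigma$. The *kernel* $w$ is rational valued, depends only on the pattern, and vanishes on all sufficiently long words. The *order* of $d\ne0$ is the largest length at which $w$ is not identically zero. The *top kernel* is the restriction of $w$ to that length. The zero statistic has order $-1$.

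The kernel is unique, and it is integer valued when $d$ is, because Möbius inversion gives
$$w(\pi)=\sum_A(-1)^{|\pi|-|A|}\,d(\phi_A(\pi)).\tag{2.1}$$

**Example 2.** Call items $a<b$ an *ascending pair* if $a$ is ranked before $b$, and an *inversion* otherwise.

- The number $K$ of ascending pairs has order 2. Kendall's distance is $\binom n2-K$.
- Spearman's distance $\sum_a(a-\sigma(a))^2$ equals $2\sum(b-a)$, summed over inversions. Since $b-a-1$ counts the items with value between $a$ and $b$, it has order 3.
- The Bergsma–Dassios statistic [1, 6] counts the 4-subsets with pattern 1234, 1243, 2134, 2143, 3412, 3421, 4312 or 4321.

**Definition 3** (Partial ranking query). Fix an integer-valued finite-order statistic $d$, and let $h(\sigma)\propto q^{d(\sigma)}$ on $S_n$. The problem $\mathrm{Query}(d)$ is to compute $h(\mathcal O)$, given a rational $q>0$ and a partial ranking $\mathcal O$ of $[n]$.

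Hardness will always be under polynomial-time Turing reductions. The *mirror image* $d^*$ of $d$ is obtained by reversing the reference order, that is, by negating all items. Relabeling shows that $\mathrm{Query}(d)$ and $\mathrm{Query}(d^*)$ are equivalent.

## 3 Chain statistics

Let $V_b(\sigma)$ be the number of items that are smaller than $b$ and ranked before $b$. The *code* $(V_1,\dots,V_n)$ identifies $S_n$ with $\prod_b\{0,\dots,b-1\}$.

The *forward chain* is the hierarchy that splits off item $n$, then item $n-1$, and so on. The coordinate $V_b$ records how $b$ is interleaved with $[b-1]$. Hence a distribution factors riffle independently along the forward chain exactly when the $V_b$ are independent. The *backward chain* is the mirror image of this hierarchy.

**Definition 4** (Chain statistics). For a sequence $\mathbf j=(j_1,\dots,j_r)$ of nonnegative integers, put
$$F_{\mathbf j}(\sigma)=\sum_{b_1<\dots<b_r}\ \prod_{i=1}^r\binom{V_{b_i}}{j_i},\qquad F_\emptyset=1.$$
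The *weight* of $\mathbf j$ is $\sum_i(j_i+1)$. Let $\mathcal F$ be the rational span of the $F_{\mathbf j}$, and let $\mathcal B=\{d^*:d\in\mathcal F\}$. The members of $\mathcal F\cup\mathcal B$ are the *chain statistics*.

Thus $F_{\mathbf j}$ counts lists of $r$ *stars*. Star $i$ has a center $b_i$ and $j_i$ leaves, each smaller than the center and ranked before it. The stars may overlap. If $\mathbf j$ has weight $k$, grouping these lists by the set of items they cover shows that $F_{\mathbf j}$ has order at most $k$.

**Example 5.** We have $n=F_{(0)}$ and $K=F_{(1)}$. If $\mathbf j$ consists of $r$ zeros, an entry $j$, and $s$ more zeros, then
$$F_{\mathbf j}=\sum_b\binom{b-1}r\binom{V_b}j\binom{n-b}s.\tag{3.1}$$
Combinations of the statistics (3.1) are additive in the code, so their models are riffle independent. They include $\sum_b\binom{b-1-V_b}{j}$, whose mirror image counts the $(j+1)$-subsets on which $\sigma$ and the reference have the same favorite. The setwise Kemeny distance is therefore a chain statistic. The statistic $F_{(1,1)}=\sum_{b<c}V_bV_c$ is a chain statistic that is not additive.

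The space $\mathcal F$ is closed under products, by the usual quasi-shuffle argument [11]. One splits a product of two sums according to the relative order of their indices, and expands $\binom Vi\binom Vj$ in the basis $\binom Vl$. Since $K^*=\binom n2-K$, it follows that
$$\mathbb Q[n,K]\subseteq\mathcal F\cap\mathcal B.\tag{3.2}$$

The conditioning algorithm of [13] extends to all chain statistics.

**Theorem 6.** *If $d$ is an integer-valued chain statistic, then $\mathrm{Query}(d)$ is solvable in polynomial time. For $d\in\mathcal F$, the posterior given any partial ranking has the form*
$$h(\sigma\mid\mathcal O)=\prod_{b=1}^n m_b(V_b\mid s_{b-1}).$$
*Here $s_b$ is a vector of boundedly many polynomially bounded counters, determined by $s_{b-1}$ and $V_b$. The tables $m_b$ are computable in polynomial time.*

*Proof.* By symmetry assume $d\in\mathcal F$, and let $k$ bound the weights that occur in $d$. Let $s_b$ list the values $F_{\mathbf j}(\phi_{[b]}(\sigma))$ for the $2^k$ sequences of weight at most $k$. Each is an integer between $0$ and $n^k$. Inserting $b$ increases $F_{(\mathbf j,j)}$ by $\binom{V_b}j$ times the previous value of $F_{\mathbf j}$. So $s_{b-1}$ and $V_b$ determine $s_b$, and $s_n$ determines $d(\sigma)$.

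By complete decomposability [13, Theorem 17], a partial ranking is a product set in the code. Explicitly, it is given by $l_b\le V_b\le l_b+t_b$. Here $l_b$ counts the items smaller than $b$ in earlier blocks, and $t_b$ counts those in the block of $b$.

Set $B_n(s_n)=q^{d}$. Let $B_{b-1}(s_{b-1})$ be the sum of $B_b(s_b)$ over the allowed values of $V_b$. This recursion runs over polynomially many reachable states and gives $B_0(s_0)=\sum_{\sigma\in\mathcal O}q^{d(\sigma)}$. Dividing by the corresponding sum for $S_n$ answers the query. For allowed values of $V_b$, take $m_b=B_b(s_b)/B_{b-1}(s_{b-1})$. ∎

Our main result is that Theorem 6 accounts for every tractable finite-order model, unless all #P functions are computable in polynomial time.

**Theorem 7** (Converse of Theorem 6). *If an integer-valued finite-order statistic $d$ is not a chain statistic, then $\mathrm{Query}(d)$ is #P-hard. This holds even if $\mathcal O$ has at most one block with more than one item, and $q$ is restricted to the rationals in any fixed nonempty open interval of positive numbers.*

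The proof has two parts. Section 4 shows that a statistic which is not a chain statistic has a witness involving a single adjacent swap. Section 5 amplifies such witnesses, using the untied items of a query, until they encode a hard counting problem.

## 4 Recognizing chain statistics

**Definition 8** (Forward kernel). A *context* $C$ is a word with one hole $\square$, and $C[u]$ is the result of filling the hole with the word $u$. For a kernel $w$ on $S_k$, a context with $k-2$ entries, and further items $a<b$, put
$$\nabla w(C;a,b)=w(C[ab])-w(C[ba]).$$
We call $w$ *forward* if $\nabla w(C;a,b)$ never depends on the choice of $a<b$. We call it *backward* if $\nabla w(C;a,b)$ never depends on the choice of $b>a$, and *two-sided* if it is both.

Mirroring exchanges forward and backward kernels. For $k\le2$ every kernel is two-sided.

For $\mathbf j$ of weight $k$, let $f_{\mathbf j}$ be the kernel of $F_{\mathbf j}$ on $S_k$. It counts the *partitions* of a word into stars that have $j_1,\dots,j_r$ leaves, in increasing order of their centers.

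**Proposition 9.** *The kernels $f_{\mathbf j}$ of weight $k$ form a basis of the forward kernels on $S_k$.*

*Proof.* The difference $\nabla f_{\mathbf j}(C;a,b)$ counts the partitions of $C[ab]$ in which $a$ is a leaf of $b$. This number does not depend on $a<b$, so $f_{\mathbf j}$ is forward.

*Independence.* Split $[k]$ into consecutive intervals of sizes $j_i+1$. Form a word $\pi_{\mathbf j}$ by listing the intervals from last to first. Within each interval, list the nonmaximal items in decreasing order, followed by the maximum. The only ascending pairs of $\pi_{\mathbf j}$ join an item to the maximum of its interval, and there are $\sum_ij_i$ of them. A star partition with at least this many leaves must use all these pairs, so it is the partition into intervals. Hence the matrix $f_{\mathbf j'}(\pi_{\mathbf j})$ is unitriangular when sequences are ordered by their number of leaves.

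*Spanning.* We induct on $k$, the case $k=0$ being trivial. Let $w$ be forward, and suppose that it vanishes whenever the largest entry has fewer than $j$ predecessors. This is vacuous for $j=0$. Write $\infty$ for the largest entry and put
$$g(y_1,\dots,y_j;v)=w(y_1\cdots y_j\,\infty\,v).$$

We show by downward induction on $t$ that $g$ does not depend on $y_t$. For $t=j$, our assumption gives $g=\nabla w(y_1\cdots y_{j-1}\square v;\,y_j,\infty)$, which is independent of $y_j$. For $t<j$, the function $g$ is independent of its argument in position $t+1$. We may therefore set that argument to a number $b$ above all the finite values under consideration. Then, for the appropriate context $C$,
$$g(\dots,y_t,b,\dots)=g(\dots,b,y_t,\dots)+\nabla w(C;y_t,b),$$
and neither term on the right depends on $y_t$.

Taking all the $y_t$ larger than the entries of $v$ now shows that $g$ is a forward kernel in $v$, of length $k-1-j$. By induction $g=\sum\lambda_{\mathbf j}f_{\mathbf j}$. The kernel $\sum\lambda_{\mathbf j}f_{(\mathbf j,j)}$ vanishes when the largest entry has fewer than $j$ predecessors, and equals $w$ when it has exactly $j$. Subtracting it from $w$ lets us increase $j$ by one. After the step $j=k-1$, nothing remains. ∎

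We will use two consequences. First, every nonzero member of $\mathcal F$ has a forward top kernel, since its terms of highest weight cannot cancel. Second, if $d$ has a forward top kernel, then subtracting a suitable member of $\mathcal F$ lowers its order.

Repeating this subtraction decides membership in $\mathcal F$ by linear algebra. The statistics of order at most $k$ form a space of dimension $\sum_{i\le k}i!$, and the chain statistics among them form two subspaces of dimension $2^k$.

**Proposition 10.** *Let $w\neq0$ be a two-sided kernel on $S_k$. Then $\nabla w(C;a,b)$ depends only on the pattern of $C$ with its hole deleted, and $w$ is the top kernel of a member of $\mathbb Q[n,K]$.*

*Proof.* The claim is trivial for $k\le1$. Otherwise $\nabla w(C;a,b)$ is independent of $a$ and $b$, and we write it as $\nabla w(C)$.

Let $u,v$ be words with $k-3$ entries in total, and take $a<b<c$ with no value from $uv$ between them. Inside $u\square v$, pass from $abc$ to $cba$ along each of the two shortest sequences of adjacent swaps. With $P=\nabla w(u\square av)$ and $Q=\nabla w(ua\square v)$, the total decreases in $w$ are $2P+Q$ and $P+2Q$. So $P=Q$, and the hole can be moved freely. Thus $\nabla w(u\square v)=G(uv)$ for a kernel $G$ on $S_{k-2}$.

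Applying two disjoint swaps to the word $a'b'\,u\,ab\,v$ in either order gives
$$G(u\,ab\,v)-G(u\,ba\,v)=G(a'b'uv)-G(b'a'uv)\qquad(a<b,\ a'<b').$$
So $G$ is two-sided.

Let $\mu_j$ count the sets of $j$ disjoint ascending pairs in a word. We claim by induction on $k$ that $w$ is a combination of the $\mu_j$. Indeed, write $G=\sum\lambda_j\mu_j$. Since $\nabla\mu_{j+1}(u\square v)=\mu_j(uv)$, the kernel $w-\sum\lambda_j\mu_{j+1}$ is invariant under adjacent swaps. It is therefore a multiple of $\mu_0=1$.

Finally, $K^jn^{k-2j}$ has order $k$ and top kernel $j!\,(k-2j)!\,\mu_j$. ∎

## 5 Hardness of partial ranking queries

The *histogram* of a function on a finite set records how often each value occurs.

An oracle for $\mathrm{Query}(d)$ yields the histogram of $d$ on any partial ranking. A full ranking $\sigma_0$ is itself a valid query, so we can evaluate
$$\sum_{\sigma\in\mathcal O}q^{d(\sigma)}=q^{d(\sigma_0)}\,h(\mathcal O)/h(\sigma_0).\tag{5.1}$$
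This is a Laurent polynomial in $q$ with polynomially bounded exponents. We recover its coefficients by interpolation at rationals in the prescribed interval. This is the only way in which the proof of Theorem 7 uses the oracle.

**Probing a tied block.** Let $C$ be a context with nonintegral entries. The words $C[\pi]$, for $\pi\in S_m$, form a partial ranking whose only tied block is $[m]$. All our queries have this form, up to relabeling.

Given a nonnegative integer $N_p$ for each entry $p$ of $C$, let $C^N$ replace $p$ by a run of $N_p$ distinct numbers very close to $p$. The runs may be all increasing or all decreasing. We allow both so that the notions below are symmetric under mirroring. If $d$ has order $k$ and kernel $w$, then
$$d(C^N[\pi])=\sum_{(j_p)}\ \prod_p\binom{N_p}{j_p}\sum_{A\subseteq[m]}w\big(C^{(j_p)}[\phi_A(\pi)]\big).\tag{5.2}$$
This is a polynomial in $N$ of degree at most $k$. Let $\partial_Cd(\pi)$ be its coefficient of the monomial $\prod_pN_p$. The operator $\partial_C$ is linear in $d$.

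**Definition 11** (Probe). Let $M(z)$ be a context in which one entry has a variable value $z$. A *probe* of $d$ is a function on $S_m$ of the form
$$\sum_i c_i\,\partial_{M(z_i)}d,\qquad c_i\in\mathbb Z.$$
A family of functions on $S_m$ is *readable* from $d$ if their values can be computed in polynomial time from the values of boundedly many probes of $d$. These probes must have contexts of bounded length and be constructible in polynomial time, with the $c_i$ written in unary.

**Lemma 12.** *With an oracle for $\mathrm{Query}(d)$, the joint histogram on $S_m$ of a bounded number of readable functions can be computed in polynomial time.*

*Proof.* It suffices to treat probes. Splitting each into two, we may assume that all $c_i\ge0$.

For each probe, replace every fixed entry $p$ of $M$ by a run of length $N_p$. In the position of $z$, put a run of length $c_iN_0$ near $z_i$, for each $i$ in turn. Use separate variables for different probes, and perturb their entries so that no value is repeated. Nest the resulting contexts inside one another's holes, with $\pi$ in the innermost hole.

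By (5.2), the value of $d$ on this word is a polynomial $P_\pi$ of degree at most $k$ in boundedly many variables. Setting the variables of a probe to zero deletes its entries. By the chain rule, the value of each probe is therefore the coefficient in $P_\pi$ of its own monomial $N_0\prod_pN_p$.

The coefficients of $k!\,P_\pi$ are integers. Their absolute values are at most some known $B$ that is polynomial in $m$ and $\sum c_i$. Number the variables $0,1,2,\dots$, and give variable $l$ the value $(2B+1)^{(k+1)^l}$. The coefficients of $k!\,P_\pi$ are then the digits of its value in balanced base $2B+1$.

The resulting partial ranking has polynomial size, because $k$ and the number of variables are bounded. On it, the value of $d$ determines the values of all the probes. Its histogram thus gives their joint histogram. ∎

**Linear statistics.** Split $[m]$ into $I=\{1,\dots,s\}$ and $J=\{s+1,\dots,m\}$. For $x\in\mathbb Z^I$, define
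$$L_x^{\kappa,\alpha,\beta}(\pi)=\sum_{\substack{a\in I,\ b\in J\\ a\text{ before }b}}\kappa x_a\ +\sum_{\substack{a<b\text{ in }I\\ a\text{ before }b}}(\alpha x_a+\beta x_b).$$
Vectors $x$ are always written in unary.

**Lemma 13.** *Suppose that the top kernel of a finite-order statistic $e$ is not forward. Then there are rationals $\kappa\ne0$, $\alpha$ and $\beta$ such that, for all $s$, $m$ and $x$, both $L_x^{\kappa,\alpha,\beta}$ and $L_x^{\alpha,\alpha,\beta}$ are probes of $e$ up to additive constants. The probes have*
$$z_i=i+\tfrac12,\qquad c_i=x_{i+1}-x_i\qquad(0\le i\le s),$$
*where $x_0=x_{s+1}=0$. Their contexts have bounded length and no fixed entry in $[\frac12,s+\frac12]$.*

*Proof.* Let $e$ have order $k\geq 3$ and top kernel $w$. Suppose that $C$ has $k-2$ entries. A term of (5.2) contributes to $\partial_Ce$ only if all $j_p\ge1$, and it depends on $\pi$ only if $|A|\ge2$. Hence
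$$\partial_Ce(\pi)=\text{const}+\sum_{a<b,\ a\text{ before }b}\nabla w(C;a,b).\tag{5.3}$$

Choose $C$ and $a<a'<b$ with $\nabla w(C;a,b)\ne\nabla w(C;a',b)$. By moving $a$ past one value at a time, we may assume that exactly one entry $z$ of $C$ has its value between $a$ and $a'$. Let $M(z)$ be $C$ with this entry made variable.

The fixed entries cut the real line into open intervals. Let $\Gamma$ be the interval containing $a$, $z$ and $a'$, and let $\Gamma'$ be the interval containing $b$. Possibly $\Gamma'=\Gamma$. Move the fixed entries to nonintegral values, preserving their order, so that $[\frac12,s+\frac12]\subset\Gamma$ and $J\subset\Gamma'$.

We compute the coefficient $\sum_ic_i\nabla w(M(z_i);a,b)$ of each pair $a<b$ in $[m]$. We use $\sum_ic_i=0$ and, for $a\in I$, $\sum_{i:\,z_i<a}c_i=x_a$.

- If $a,b\in J$, then $\nabla w$ is independent of $i$, and the coefficient is $0$.
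- If $a\in I$ and $b\in J$, then $\nabla w$ takes one value for $z_i<a$ and another for $z_i>a$. Their difference $\kappa$ is nonzero by the choice of $C$. The coefficient is $\kappa x_a$.
- If $a,b\in I$, then $\nabla w$ takes values $A_1$, $A_2$, $A_3$ for $z_i$ below, between and above $a$ and $b$. The coefficient is $\alpha x_a+\beta x_b$, with $\alpha=A_1-A_2$ and $\beta=A_2-A_3$.

This gives the first probe. Placing $J$ in $\Gamma$ instead replaces $\kappa$ by $\alpha$ and gives the second. ∎

Additive constants cause no difficulty, since we can find them by evaluating a probe at one ranking.

**A hard histogram.** We next encode perfect matchings in the highest pole of a generating function. Counting the perfect matchings of a bipartite graph is #P-hard [21].

**Lemma 14.** *Fix rationals satisfying either (a) $\kappa\ne0$ and $\alpha=\beta=0$, or (b) $\kappa=\alpha\ne0$ and $\beta\ne0$. Computing the histogram of $L_x^{\kappa,\alpha,\beta}$ on $S_m$, given $s$, $m$ and $x$ in unary, is #P-hard.*

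*Proof.* Scale the three parameters to be integers. We may allow weights $x_a=(\xi_a,\eta_a)\in\mathbb Z^2$. Indeed, $L_x$ is linear in $x$, so $L_{\Lambda\xi+\eta}$ determines $(L_\xi,L_\eta)$ for a polynomially large integer $\Lambda$. Write $t^{(\xi,\eta)}=t_1^\xi t_2^\eta$.

*The instance.* Take a bipartite graph with vertices $1,\dots,g$ on each side, $r$ edges, and no isolated vertex. The set $I$ consists of three consecutive classes of $r$ items each. The first coordinate of the weight is constant on each class. We denote its three values by $(\xi_1,\xi_2,\xi_3)$, and choose this triple below to be $(1,2,-3)$ or $(2,1,-3)$. The second coordinates are as follows.

1. Class 1 has $\deg u$ items for each left vertex $u$. One is *special* and has $\eta=u+2g^2$. The others have $\eta=u$.
2. Class 2 has $\deg v$ items for each right vertex $v$. One is special and has $\eta=gv-2g^2$. The others have $\eta=gv$.
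3. Class 3 has one item for each edge $uv$, with $\eta=-u-gv$.

By the first coordinate, a nonempty set of total weight zero has at least three items. If it has exactly three, there is one from each class. By the second coordinate, such a triple consists of an edge $uv$, an item of $u$ and an item of $v$, with both or neither special.

In a partition of $I$ into zero-sum triples, the triples with special items therefore form a perfect matching. Each perfect matching arises from $\prod(\deg-1)!$ partitions, the product being over all vertices. It suffices to count these partitions.

*The generating function.* Let $H_N=\frac1{N!}\sum_\pi t^{L_x(\pi)}$ for $|J|=N$. For a ranking $\rho$ of $I$, let $X_i(\rho)$ be the total weight of its first $i$ items. Let $W(\rho)$ be the contribution to $L_x$ of the pairs inside $I$. An item of $J$ that follows exactly $i$ items of $I$ contributes $\kappa X_i(\rho)$. Summing over the number of such items for each $i$ gives
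$$R(y)=\sum_{N\ge0}H_Ny^N=\sum_\rho t^{W(\rho)}\prod_{i=0}^{3r}\frac1{1-y\,t^{\kappa X_i(\rho)}}.\tag{5.4}$$

All subset sums of the weights lie in a box of polynomial size in $\mathbb Z^2$. Let $Q(y)$ be the product of $(1-yt^{\kappa X})^{3r+1}$ over the points $X$ of this box. Then $QR$ is a polynomial in $y$ of degree at most $\deg Q$, so it is determined by $H_0,\dots,H_{\deg Q}$. Polynomially many histograms therefore give $R$ as an explicit rational function. There are three variables, and all degrees and coefficient lengths are polynomial. So the limits and divisions below take polynomial time.

The term of $\rho$ in (5.4) has a pole at $y=1$ whose order is the number of indices $i$ with $X_i(\rho)=0$. This order is at most $r+1$, with equality exactly when $\rho$ is a concatenation of zero-sum triples. Take the limit of $(1-y)^{r+1}R$ as $y\to1$, and then let $t_2\to1$. The remaining denominators do not vanish, because a proper nonempty prefix of a triple has nonzero first coordinate.

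Reordering one triple internally does not affect the contribution to $W$ of pairs from different triples. The limit is therefore $\omega(t_1)^r$ times a sum of powers of $t_1$, with one power for each ordered partition into zero-sum triples. Here
$$\omega=\sum_{\rho_1\rho_2\rho_3\in S_3}\frac{\prod_{a<b,\ a\text{ before }b}Y_aU_b}{(1-Y_{\rho_1})(1-Y_{\rho_3}^{-1})},\qquad Y_a=t_1^{\kappa\xi_a},\quad U_b=t_1^{\beta\xi_b}$$
in case (b). In case (a) the same formula holds with every numerator equal to $1$. If $\omega\not\equiv0$, we divide by $\omega^r$ and set $t_1=1$. The result is $r!$ times the number of partitions.

*Nonvanishing.* Put $E=-\omega\prod_a(1-Y_a)$, and note that $Y_1Y_2Y_3=1$. Each ordering contributes its numerator times $Y_{\rho_3}(1-Y_{\rho_2})$ to $E$. In case (a), this gives $E=2\sum_a(Y_a-Y_a^{-1})\not\equiv0$ for either choice of $\xi$.

In case (b), the contributions are:

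| Ordering | Contribution | Ordering | Contribution |
|---|---|---|---|
| 123 | $Y_1(1-Y_2)U_2U_3^2$ | 231 | $(Y_1Y_2-1)U_3$ |
| 132 | $Y_1(Y_1Y_2-1)U_2U_3$ | 312 | $Y_1Y_2(1-Y_1)U_2$ |
| 213 | $(1-Y_1)U_3^2$ | 321 | $Y_1(1-Y_2)$ |

Their sum factors as
$$E=(U_3-1)\big[Y_1(1-Y_2)(U_2U_3-1)+(1-Y_1)(U_3-Y_1Y_2U_2)\big].$$
At $t_1=\exp\varepsilon$, this equals
$$\alpha\beta\,\xi_1\xi_3\big(2\beta\xi_2-(\alpha+\beta)\xi_3\big)\varepsilon^3+O(\varepsilon^4).$$
Since $\alpha\beta\ne0$, the displayed coefficient is nonzero for at least one of our two choices of $\xi$. ∎

**Witnesses of lower order.** Lemmas 13 and 14 do not yet suffice. The statistic $d$ may be a chain statistic of high order plus a perturbation of low order, and then its top kernel shows nothing wrong. In the next lemma we hold most of the tied block in a fixed order, and use this to cancel the chain part.

**Lemma 15.** *Suppose that $d\notin\mathcal F$ and that the functions $\sum_bx_bV_b$, for $x\in\mathbb Z^m$, are readable from $d$. Then $\mathrm{Query}(d)$ is #P-hard.*

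*Proof.* Write $d=\ell+e$, with $\ell\in\mathcal F$ chosen to minimize the order of $e$. Then $e\ne0$, and by Proposition 9 its top kernel is not forward. Let $M(z)$ and $\kappa\ne0$ come from the first probe of Lemma 13 for $e$. Let $D\ge1$ bound the weights that occur in $\ell$.

We reduce from the following problem. Given a set $J$ with unary integer weights $y_b$, and a number $N$ in unary, arrange $J$ together with $N$ identical separators in all possible ways. Compute the histogram of
$$\sum_{b\in J}y_b\cdot\#\{\text{separators before }b\}.\tag{5.5}$$
Subtracting (5.5) from $N\sum y_b$ and labeling the separators gives the problem of Lemma 14(a). So this problem is #P-hard.

Take $T=2D+2|J|^2\max_b|y_b|+1$ and $s=(N+2)T$. Let $I=[s]$, and label the items of $J$ by $s+1,\dots,m$. For $b\in J$, let $p(b)$ be the number of items of $I$ ranked before $b$. We use the joint histogram of three readable functions.

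*First function: fixing the order of $I$.* The sum $\sum_{b\in I}V_b$ equals $\binom s2$ exactly when $\phi_I(\pi)$ is increasing. From now on we keep only such rankings $\pi$.

We claim that for each of them, $\partial_{M(z_i)}\ell(\pi)$ is a polynomial in $i\in\{0,\dots,s\}$ of degree at most $D$. By interpolation, it suffices to prove this for the value of $F_{\mathbf j}$ on the word $M(z_i)[\pi]$ with its context expanded into runs of any fixed lengths.

Call an item *low* if it belongs to $I$ or to the run of $z_i$, or is smaller than $\frac12$. Call the others *high*. Every low item is smaller than every high item, so the code coordinates of high items do not depend on $i$. Split the sum defining $F_{\mathbf j}$ according to how many centers are low. This writes it as a combination, with coefficients independent of $i$, of statistics $F_{\mathbf j'}$ of the subword of low items.

In that subword $I$ is one increasing run. A pattern occurrence that uses $r$ items from $\{1,\dots,i\}$ and $r'$ items from $\{i+1,\dots,s\}$ can choose them in $\binom ir\binom{s-i}{r'}$ ways. Since $r+r'\le D$, the claim follows.

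*Second function: restricting the positions of $J$.* Define a sequence $(X_p)_{p\in\mathbb Z}$ by
$$X_{jT+u}=(-1)^u\binom{2D}{D+u}\qquad(1\le j\le N+1,\ |u|\le D),$$
and $X_p=0$ elsewhere. It is a sum of finite differences of order $2D$, so $\sum_pX_p\gamma(p)=0$ for every polynomial $\gamma$ of degree at most $D$.

Put $x_a=X_a-X_{a-1}$. The coefficients in Lemma 13 are then $c_i=X_{i+1}-2X_i+X_{i-1}$. They are supported in $\{0,\dots,s\}$ and annihilate the same polynomials. By the claim, $\ell$ contributes nothing to the probe $\sum_ic_i\partial_{M(z_i)}d$. The pairs inside $I$ contribute a constant. On the rankings we have kept, Lemma 13 thus shows that this probe equals
$$\text{const}+\kappa\sum_{b\in J}X_{p(b)}.$$
The sequence $X$ attains its maximum $\binom{2D}D$ exactly at $T,2T,\dots,(N+1)T$. So one value of the probe selects exactly the rankings in which every $p(b)$ is one of these multiples.

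These rankings are in bijection with the arrangements of $J$ and $N$ separators. Separator $j$ stands for the run $jT+1,\dots,(j+1)T$, and $p(b)/T-1$ separators precede $b$.

*Third function: reading the value.* We have
$$\sum_{b\in J}y_bV_b(\pi)=\sum_{b\in J}y_b\,p(b)+\sum_{b\in J}y_bV_b(\phi_J(\pi)).$$
On the selected rankings, the first sum on the right is a multiple of $T$, and the second has absolute value less than $T/2$. So the left side determines (5.5). Lemma 12 now gives the required histogram. ∎

**Proof of Theorem 7.** Let $d\notin\mathcal F\cup\mathcal B$. Subtracting integer multiples of the statistics $\binom ni$ changes neither the model nor this hypothesis. We may therefore assume that the top kernel of $d$ is not constant. The order of $d$ is at least 3, since statistics of smaller order lie in $\mathbb Q[n,K]$.

Choose $P\in\mathbb Q[n,K]$ to minimize the order of $e=d-P$, taking $P=0$ if possible. By (3.2), $e\ne0$. By Proposition 10, the top kernel of $e$ is not two-sided. After mirroring if necessary, it is not forward.

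We claim that the probes of $e$ are readable from $d$. This is clear if $P=0$. Otherwise $d$ and $P$ have the same top kernel, which is two-sided by (3.2) and Proposition 9. This kernel is not constant, so for some context $C$ its swap difference is a nonzero number independent of $a$ and $b$. By (5.3), $\partial_Cd$ is then a nonconstant affine function of $K(\pi)$. Thus $K(\pi)$ is readable.

In any expanded context, the number of ascending pairs involving a context entry is independent of $\pi$. Hence every probe of $P$ is an explicit polynomial in $K(\pi)$. Subtracting it from the corresponding probe of $d$ proves the claim.

By Lemma 13, both $L_x^{\kappa,\alpha,\beta}$ and $L_x^{\alpha,\alpha,\beta}$ are therefore readable from $d$, with $\kappa\ne0$. There are four cases.

- If $\alpha=\beta=0$, apply Lemmas 12 and 14(a) to the first family.
- If $\alpha\ne0$ and $\beta\ne0$, apply Lemmas 12 and 14(b) to the second family.
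- If $\alpha=0\ne\beta$, take $J$ empty. Then $L_x=\beta\sum_bx_bV_b$. Since $d\notin\mathcal F$, Lemma 15 applies.
- If $\alpha\ne0=\beta$, again take $J$ empty. Then $L_x=\alpha\sum_ax_a\,\#\{b>a:b\text{ after }a\}$. Mirroring shows that the functions $\sum_bx_b(b-1-V_b)$ are readable from $d^*$, and hence so are the functions $\sum_bx_bV_b$. Since $d^*\notin\mathcal F$, Lemma 15 applies to $d^*$.

In every case the oracle is used only through (5.1) and Lemma 12. The queries therefore obey the stated restrictions. ∎

## 6 Consequences for ranking models

**Stagewise models.** Call $d$ *stagewise* if any two disjoint swaps of adjacent entries change $d$ additively. That is, the alternating sum of $d$ over the four resulting words is zero.

Every statistic of order at most 3 is stagewise, because none of its terms involves all four items. So is every statistic that is a sum over ranks $t$ of terms depending only on the item at rank $t$ and the *set* of items before it. This covers the L-decomposable models [4], in which a respondent repeatedly chooses a favorite among the remaining items.

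**Corollary 16.** *Let $d$ be an integer-valued, stagewise, finite-order statistic. If $d$ is a chain statistic, then $h$ factors riffle independently along one of the two chains, for all $n$ and $q$. Otherwise $\mathrm{Query}(d)$ is #P-hard.*

*Proof.* By Theorem 7 and symmetry, it suffices to show that a stagewise $d=\sum\lambda_{\mathbf j}F_{\mathbf j}$ uses only sequences with at most one nonzero entry. The corresponding statistics are additive in the code by (3.1). They are also stagewise, since disjoint adjacent swaps change different code coordinates. Subtract them, and suppose that something remains.

Among the remaining sequences of largest weight $k$, choose $\mathbf j$ with the fewest leaves. By (2.1), the top kernel $\sum\lambda_{\mathbf j'}f_{\mathbf j'}$ of the remainder is also stagewise.

In the word $\pi_{\mathbf j}$ from Proposition 9, at least two stars have leaves. Take two of them, and consider swapping each center with the leaf just before it. The alternating sum of $f_{\mathbf j'}$ counts the star partitions of $\pi_{\mathbf j}$ that use both swapped pairs. For $\mathbf j'$ with at least as many leaves as $\mathbf j$, this count is $1$ if $\mathbf j'=\mathbf j$ and $0$ otherwise. So $\lambda_{\mathbf j}=0$, a contradiction. ∎

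**Rank correlations and patterns.** Call $d$ *reversible* if it is unchanged when the ranking and the reference are both reversed. All the statistics in Example 2 are reversible.

**Corollary 17.** *For a reversible integer-valued finite-order statistic $d$, $\mathrm{Query}(d)$ takes polynomial time if $d\in\mathbb Q[n,K]$ and is #P-hard otherwise. In particular, it is #P-hard for Spearman's distance and for the Bergsma–Dassios statistic.*

*Proof.* Reading words backward preserves the forward property, while mirroring exchanges it with the backward property. So a reversible chain statistic has a two-sided top kernel. By Proposition 10, subtracting a member of $\mathbb Q[n,K]$ lowers its order. The difference is again a reversible chain statistic, and induction gives $d\in\mathbb Q[n,K]$.

For Spearman's distance, $\nabla w(C;a,b)$ is $-2$ if the entry of $C$ has its value between $a$ and $b$, and $0$ otherwise. So its top kernel is not two-sided. The Bergsma–Dassios kernel is not constant, but it is unaffected by swapping its first two entries. By Proposition 10, it is not two-sided either. ∎

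**Corollary 18.** *If $d$ counts the occurrences of a single pattern of length at least 3, then $\mathrm{Query}(d)$ is #P-hard.*

*Proof.* Let $b$ be the largest entry of the pattern, $a$ an adjacent entry, and $C$ the context around them. Then $\nabla w(C;a,b)=\pm1$. Moving the value of $a$ past a third entry, while keeping it below $b$, changes this difference to $0$. So the kernel is not forward. By symmetry it is not backward. ∎

**Several parameters.** The dichotomy also covers families $h\propto\prod_iq_i^{d_i}$ with finitely many integer-valued finite-order statistics and all $q_i$ in the input. If all the $d_i$ lie in $\mathcal F$, or all lie in $\mathcal B$, the algorithm of Theorem 6 applies. Otherwise choose $d_i\notin\mathcal F$ and $d_j\notin\mathcal B$. One of $d_i$, $d_j$ and $d_i+d_j$ lies in neither space, so the family is #P-hard. Tractable features can thus be combined only along a common chain.

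**Related work.** Fligner and Verducci [7] used the independence of the code coordinates to obtain closed forms for the Kendall model, and Lebanon and Mao [17] built an estimator for arbitrary partial rankings on such formulas. Huang et al. [13, 14] explained these formulas through complete decomposability. Theorem 6 is their argument with counters added.

Lu and Boutilier [18] proved that conditioning the Kendall model on arbitrary sets of pairwise comparisons is #P-hard, and Kenig et al. [16] found tractable classes of partial orders for insertion models. Those works vary the observation. Here the observations are partial rankings, which are trivial to count, and all the difficulty comes from the model.

For the Spearman model, Crispino et al. [3] handle a partial ranking by summing over its completions. Mukherjee [20] and Borga et al. [2] study the asymptotics of normalizing constants for Spearman and pattern models. The Spearman sum over a tied block is a monomial symmetric polynomial, and Curticapean, Limaye and Srinivasan [5] proved VNP-hardness for certain families of such polynomials.

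The statistics $F_{\mathbf j}$ are combinations of the corner tree counts of Even-Zohar and Leng [6], who study how quickly a statistic can be evaluated on a single permutation. Our use of interpolation follows standard practice in counting complexity. The zero-sum triples in Lemma 14 follow the style of reductions to numerical three-dimensional matching [8]. We know of no earlier classification of finite-order models by the complexity of their partial ranking queries.

## 7 Conclusion

Huang, Kapoor and Guestrin recommended riffled independence because it makes partial ranking queries efficient. We have shown that for finite-order models and exact inference, essentially this structure is forced. A model avoids #P-hardness only by being a riffle chain with counters, and a stagewise model avoids it only by being riffle independent.

Our hardness theorem treats $q$ as an input, and it does not settle the complexity at each fixed $q\ne1$. It does not cover statistics of unbounded order. Nor does it exclude approximation: the Spearman sums are permanents of positive matrices, so they admit a fully polynomial randomized approximation scheme [15]. Classifying approximate inference remains open. So does the case of several groups of items, each with its own reference ranking, where hierarchies other than chains can occur.
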